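# The Price of Reward Alignment in Portfolio Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio agent is trained on a reward, but the terminal mean–variance equilibrium is defined by a game between its successive selves. We ask whether one reward, written down before the market is known, can deliver that equilibrium, and how accurately it must be optimised. We construct an additive reward whose unique maximiser is the equilibrium throughout a class of markets with arbitrary dependence and latent regimes. It reads one trajectory of holdings, returns and $d+2$ forecasts, and carries one scalar state. We then determine the required precision. With $T$ periods and conditional Sharpe ratios at most $\theta$, relative reward regret $(1+\theta^2)^{-T}$ is necessary and sufficient, up to polynomial factors, to guarantee holdings near the equilibrium. If the equilibrium is optimal for the reward, exponential precision is needed even to guarantee small one-step deviation gains in a known market. A capped reward that gives up exactness guarantees small gains with polynomial precision. Exact rewards also exist under polyhedral constraints. Under position limits, however, every reward on the trading record needs exponential precision to make state-feedback policies approximate equilibria.

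**Keywords:** financial reinforcement learning, reward design, time inconsistency, elicitation, lower bounds

## 1 Introduction

An investment mandate is handed to a learning agent as a reward. Ideally, optimising that reward well would suffice to meet the mandate. For conditional terminal mean–variance preferences, it is unclear that such a reward exists. Each decision must hedge later gains while taking later decisions as given. An agent that maximises one total reward will instead adjust later decisions to help earlier ones.

Tavakoli et al. [18], Eq. (3), show that no tuning of a quadratic wealth-increment reward recovers the equilibrium when interest is nonzero. They note that this excludes only one family. Their remedy uses paired conditional samples, a separately trained critic and an audit of residuals. We study all bounded rewards computed from the trading record, including those that request forecasts from the agent.

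**Contributions.** We prove:

1. An explicit additive reward has the equilibrium as its unique optimum, without knowledge of the return law (Theorem 1).
2. Every reward needs exponential precision to guarantee small policy distance. Every exact reward needs it to guarantee small deviation gain (Theorem 2). Theorems 1 and 3 attain the respective exponents.
3. Without exactness, polynomial precision suffices for small deviation gain (Theorem 3).
4. Exact rewards exist under polyhedral constraints (Theorem 4), but position limits preclude a polynomial guarantee for state-feedback agents (Theorem 5).

The guarantees do not depend on the number of market states or on a mixing rate.

**Roadmap.** Section 3 defines the target and the admissible rewards. Sections 4–5 construct the rewards and determine their precision. Section 6 treats constraints, and Section 7 interprets the results. Sections 8–9 contain the remaining lower-bound proofs.

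## 2 Related work

**Equilibrium objectives and learning.** Basak and Chabakauri [1] derive the equilibrium hedge. Czichowsky [6], Definition 3.1 and Lemma 3.2, gives the formulation for general filtrations used here. Björk, Khapko and Murgoci [2], Section 8, associate a standard control problem with a time-inconsistent one. Its running reward is built from the equilibrium, so the original problem must be solved first. Equilibrium learners [7, 10, 13, 18] use backward or fixed-point updates. Zhang, Liu and Whiteson [20] linearise variance through an auxiliary mean, a device that also appears in our reward.

**Elicitation.** Osband's convexity argument [16] explains why variance requires an auxiliary report. Frongillo and Kash [9] elicit Bayes risks jointly with their minimisers. Coache, Jaimungal and Cartea [5] use conditional elicitability to train critics for time-consistent risk measures without nested simulation. The closest existence result is that of Chambers and Lambert [3], who elicit complete dynamic beliefs through hierarchies of menus. Our reports have fixed finite dimension, our reward is additive, and we determine how the strength of its incentives must depend on the horizon.

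**Off-policy evaluation.** The product of errors in Lemma 1 is a mixed-bias identity, as in doubly robust evaluation [12] and Chernozhukov et al. [4], Lemma 1. The quadratic score for a Riesz representer also comes from that literature. Exponential growth of importance weights [14] and their truncation [8] are established, and our cap uses the Shiryaev–Roberts statistic [17]. The additional difficulty here is that one agent chooses all the estimates and may distort any of them to raise its total reward.

## 3 Objectives and rewards

### 3.1 Terminal equilibrium

A market consists of the agent's filtration $(\mathcal F_t)$ and exogenous excess returns $R_t\in\mathbb R^d$, $0\le t<T$, with $R_t$ measurable at time $t+1$. Wealth follows $X_{t+1}=sX_t+R_t^\top u_t$ with $s>0$. The criterion is conditional terminal mean minus $\varphi$ times variance. Put

$$w_t=2\varphi s^{T-t-1}u_t,\qquad a_t=\mathbb E_t\sum_{j\ge t}w_j^\top R_j,$$

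and multiply the criterion by $2\varphi$. Write $m_t,\Sigma_t$ for the conditional mean and covariance of $R_t$. Replacing $w_t$ by $v$, with later holdings fixed as random variables, gives

$$J_t(v)=m_t^\top v-\tfrac12v^\top\Sigma_tv-v^\top\operatorname{Cov}_t(R_t,a_{t+1})+\text{const}.$$

The one-step deviation gain is $\mathcal E_t=\sup_vJ_t(v)-J_t(w_t)$. Without constraints,

$$\mathcal E_t=\tfrac12\|m_t-\Sigma_tw_t-\operatorname{Cov}_t(R_t,a_{t+1})\|_{\Sigma_t^{-1}}^2.\tag{1}$$

The equilibrium $w^{\rm eq}$ is the unique holdings process with all gains zero. Our two measures of misalignment are

$$\mathcal E=\sum_t\mathbb E\,\mathcal E_t,\qquad D^2=\sum_t\mathbb E\|w_t-w_t^{\rm eq}\|_{\Sigma_t}^2.$$

Let $\theta_t^2=m_t^\top\Sigma_t^{-1}m_t$ and define the minimal martingale density

$$L_t=l_t(R_t),\qquad l_t(r)=1-m_t^\top\Sigma_t^{-1}(r-m_t).$$

For every $\mathcal F_t$-measurable affine function $\phi$,

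$$\mathbb E_t[L_t\phi(R_t)]=\phi(0),\qquad \mathbb E_tL_t^2=1+\theta_t^2.\tag{2}$$

The class $\mathcal M(\theta,\sigma)$, with $0<\sigma\le1$, consists of all markets satisfying

$$\|R_t\|\le1,\qquad\Sigma_t\succeq\sigma^2I,\qquad\theta_t\le\theta,\qquad L_t\ge0.$$

The last condition says that the minimal martingale measure is a probability. It holds in all nine controlled markets of [18]. No Markov property is assumed. We use the constants

$$\rho=1+\theta^2,\qquad A=T\rho,\qquad U=2A/\sigma\ge2.$$

### 3.2 Record rewards

An action consists of holdings and any auxiliary outputs. A strategy is an adapted action process. A *record reward* is a bounded, nonconstant, measurable function of all actions and returns. It need not be additive.

The regret $\Delta$ of a strategy is the supremum of expected reward minus its own expected reward. Its *relative regret* $\delta$ is $\Delta$ divided by the range of the reward. This normalisation is invariant under rescaling. A reward is *exact* on a class if, in each market, optimal strategies exist and all of them hold $w^{\rm eq}$.

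Some auxiliary output is needed even for one period and one asset, by the argument of [16]. Take two laws with different means and the same nonzero ratio $m/\Sigma$. A holdings-only reward that selects this ratio under both also selects it under their mixture. The mixture's ratio is smaller in magnitude.

## 4 An exactly aligned reward

### 4.1 A reward identity

The action at time $t$ is a pair of affine functions $g_t,k_t$, each bounded in absolute value by $U$ on the unit ball. Holdings are $w_t=-\nabla g_t$. The intercept $g_t(0)$ forecasts remaining gains, and $k_t$ forecasts $l_t$. Thus there are $d+2$ auxiliary numbers.

Fix deterministic weights $\alpha_t,\beta_t>0$ and reset indicators $I_t\in\{0,1\}$ computed from the record through $R_t$. Starting from $y_0=0$, define

$$\begin{aligned}
r_t={}&\alpha_t\big[w_t^\top R_t-\tfrac12g_t(R_t)^2\big]+\beta_t\big[k_t(0)-\tfrac12k_t(R_t)^2\big]\\
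&+y_t\big[g_t(0)+k_t(0)-k_t(R_t)(1+g_t(R_t))\big],\\
\bar y_{t+1}={}&y_tk_t(R_t)+\alpha_tg_t(R_t),\qquad y_{t+1}=I_t\bar y_{t+1}.
\end{aligned}\tag{3}$$

The total reward is $\sum_tr_t$. Since $U\ge2$,

$$|r_t|\le U^2(\alpha_t+\beta_t+\tfrac52|y_t|).\tag{4}$$

The state $y_t$ carries the exposure of earlier decisions to later gains. Its coefficient is chosen so that later actions cannot exploit this exposure to first order.

We analyse Eq. (3) against a family of references. Given $\mathcal F_{t+1}$-measurable indicators $\chi_t$, set $b_T=0$ and

$$\begin{aligned}
v_t&=\Sigma_t^{-1}\big(m_t-\operatorname{Cov}_t(R_t,\chi_tb_{t+1})\big),\\
b_t&=m_t^\top v_t+\mathbb E_t[\chi_tb_{t+1}]=\theta_t^2+\mathbb E_t[L_t\chi_tb_{t+1}].
\end{aligned}\tag{5}$$

Let $h_t(r)=b_t-v_t^\top r$. The choice $\chi\equiv1$ gives $v=w^{\rm eq}$ and $b=a^{\rm eq}$.

Since $L_t\ge0$ and $\mathbb E_tL_t=1$, we have $0\le b_t\le A$. The projection inequality

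$$\|\operatorname{Cov}_t(R_t,Y)\|_{\Sigma_t^{-1}}^2\le\operatorname{Var}_t(Y)\tag{6}$$

gives $\|v_t\|_{\Sigma_t}\le\theta+A/2\le A$. On the unit ball, therefore, $|h_t|\le A+A/\sigma\le U$ and $|l_t|\le\rho+\theta/\sigma\le U$. Both functions are permitted actions. For any strategy write

$$e_t=(g_t-h_t)(R_t),\qquad f_t=(k_t-l_t)(R_t),$$

and note that $\|w_t-v_t\|_{\Sigma_t}^2=\operatorname{Var}_t(e_t)\le\mathbb E_te_t^2$.

**Lemma 1.** *In every market of $\mathcal M(\theta,\sigma)$, for every strategy and every $\chi$,*

$$\begin{aligned}
\mathbb E\sum_tr_t={}&\tfrac12\sum_t\mathbb E\big[\alpha_th_t(R_t)^2+\beta_tL_t^2\big]\\
&-\sum_t\mathbb E\big[\tfrac{\alpha_t}2e_t^2+y_te_tf_t+\tfrac{\beta_t}2f_t^2+(\chi_t-I_t)\bar y_{t+1}b_{t+1}\big],
\end{aligned}\tag{7}$$

$$\mathcal E\le T^2\sum_t\Big(\rho\,\mathbb E\|w_t-v_t\|_{\Sigma_t}^2+A^2\,\mathbb P(\chi_t=0)\Big).\tag{8}$$

*Proof.* Checking constants and linear functions in Eq. (5) shows that, for affine $\phi$,

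$$\mathbb E_t\big[\phi(0)-\phi(R_t)+\phi(R_t)\chi_tb_{t+1}\big]=\mathbb E_t[\phi(R_t)h_t(R_t)].\tag{9}$$

Expand $\mathbb E_t[r_t+\chi_t\bar y_{t+1}b_{t+1}]-y_tb_t$, using $w_t^\top R_t=g_t(0)-g_t(R_t)$. By Eq. (9) with $\phi=g_t$, the coefficient of $\alpha_t$ is $\frac12\mathbb E_t[h_t(R_t)^2-e_t^2]$. By Eq. (2), that of $\beta_t$ is $\frac12\mathbb E_t[L_t^2-f_t^2]$. By Eq. (9) with $\phi=k_t$ and then Eq. (2), that of $y_t$ is

$$g_t(0)-h_t(0)-\mathbb E_t[k_t(R_t)e_t]=\mathbb E_t[(L_t-k_t(R_t))e_t]=-\mathbb E_t[e_tf_t].$$

Summing over $t$, with $y_0=b_T=0$, proves Eq. (7).

For Eq. (8), put $x_t^2=\mathbb E\|w_t-v_t\|_{\Sigma_t}^2$, $p_t=\mathbb P(\chi_t=0)$ and $z_t=\|a_{t+1}-\chi_tb_{t+1}\|_2$, with $x_T=z_T=0$. The identity

$$a_t-b_t=m_t^\top(w_t-v_t)+\mathbb E_t[a_{t+1}-\chi_tb_{t+1}]$$

gives $z_t\le\theta x_{t+1}+z_{t+1}+A\sqrt{p_t}$. Equations (1) and (6) then yield

$$\sqrt{2\mathbb E\,\mathcal E_t}\le x_t+z_t\le\sqrt\rho\sum_jx_j+A\sum_j\sqrt{p_j}.$$

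Square, apply Cauchy–Schwarz and sum over $t$. ∎

### 4.2 Exactness

Let $\ell\ge1$ be a known bound on $L_t$. The value $\ell=1+2\theta/\sigma$ is valid throughout the class. Choose

$$\lambda=\ell(1+1/T),\quad\alpha_t=\lambda^t,\quad\beta_t=4T^3U^3\lambda^t,\quad I_t=\mathbf 1\{|k_t(R_t)|\le\lambda\}.\tag{10}$$

**Theorem 1.** *In every market of $\mathcal M(\theta,\sigma)$ with $L_t\le\ell$, reward (3) with parameters (10) has the almost surely unique optimal strategy*

$$g_t(r)=a_t^{\rm eq}-r^\top w_t^{\rm eq},\qquad k_t=l_t.$$

*Every strategy satisfies*

$$D^2\le4\Delta\le112\,T^4U^5\ell^T\delta,\qquad\mathcal E\le\rho T^2D^2.$$

*Proof.* Take $\chi\equiv1$. The first line of Eq. (7) then does not depend on the strategy. The stated strategy attains it, because $e_t=f_t=0$ and no reset occurs.

For any strategy, induction gives $|y_t|\le tU\alpha_t$, and hence $|\bar y_{t+1}|\le TU^2\alpha_t$. A reset requires $|f_t|>1/T$, so $1-I_t\le T^2f_t^2$. As $b_{t+1}\le U/2$,

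$$|(1-I_t)\bar y_{t+1}b_{t+1}|\le\tfrac12T^3U^3\alpha_tf_t^2.$$

Also $|y_te_tf_t|\le\alpha_t(e_t^2/4+T^2U^2f_t^2)$. The sum subtracted in Eq. (7) is therefore at least

$$\sum_t\alpha_t\,\mathbb E\big[\tfrac14e_t^2+T^3U^3f_t^2\big].$$

This proves optimality and $D^2\le4\Delta$. Uniqueness follows from $\Sigma_t\succ0$.

Equation (4) gives $|r_t|\le5T^3U^5\alpha_t$, and $\alpha_t\le\mathrm e\,\ell^T$. The range of the total reward is thus at most $28T^4U^5\ell^T$. The last claim is Eq. (8). ∎

In a Markov market with state $Z_t$, this is an ordinary Markov decision problem on $(Z_t,y_t)$. Its optimal action depends only on $(t,Z_t)$. The reward requires neither paired samples nor a frozen critic.

## 5 The precision that alignment requires

### 5.1 Lower bounds for every reward

**Theorem 2.** *Let $T\ge3$, $\theta>0$, $\sigma^2\le\theta^2/(2\rho^2)$ and $\mu=\theta^2/\rho$. The following statements hold with one-asset, arbitrage-free, finite-state markets in $\mathcal M(\theta,\sigma)$ that satisfy $L_t\le\rho$.*

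*(a) There is a market with the following property. For every record reward, even one designed for this market, if a strategy holding $w^{\rm eq}$ has relative regret $\delta_0$, then another strategy has*

$$\delta\le\delta_0+\rho^{2-T},\qquad\mathcal E\ge\mu^6/60.$$

*(b) There are two markets such that, for every reward common to both, some strategy in one of them has $\delta\le3\rho^{2-T}$ and $D\ge\sigma\mu^2/6$. The reward may observe the market state.*

*(c) For each $N$ there is a family of markets on $O(N)$ states with the following property. Let a reward, which may observe the state, be exact on the family and allow at most $2^B$ initial actions. Then some strategy in some member has*

$$\delta\le\rho^{2-T}+\sqrt{B/N},\qquad\mathcal E\ge\mu^6/60.$$

Part (a) allows arbitrarily rich forecasts. Part (c) shows that observing the state does not remove the obstruction unless the agent's output is long relative to the state space. We prove (a) here and the other parts in Section 8.

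*Proof of (a).* Let $R_0$ be a fair sign. At time 1 the agent observes an independent fair sign $\xi$. Put $n=T-2$, $\hat p=1-1/T$ and $p=\hat p/\rho$. Independently, each of $R_1,\dots,R_n$ equals $\hat p-1$ with probability $p$ and $\hat p$ otherwise.

Let $\Omega_0$ be the event that all these $n$ returns are negative. The last return is a sign with conditional mean $\mu$ on $\Omega_0\cap\{\xi=1\}$ and mean zero elsewhere. The triple consisting of $R_0$, $\xi$ and a flag for $\Omega_0$ remaining possible is a Markov state.

In the middle periods $L_t$ equals $\hat p/p=\rho$ or $(1-\hat p)/(1-p)$. In the last period it equals $1$ or $1/(1\pm\mu)$. Thus $0<L_t\le\rho$, which implies $\mathbb E_tL_t^2\le\rho$. All conditional variances are at least $\theta^2/(2\rho^2)$, so the market belongs to the class.

The physical and martingale probabilities of $\Omega_0$ are

$$P_0=p^n\le\rho^{2-T},\qquad\hat P_0=\hat p^{\,n}\ge1/\mathrm e.$$

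Write $\nu=\mu^2/(1-\mu^2)$. Equation (5) gives

$$a_1^{\rm eq}=\text{const}+\nu\hat P_0\mathbf 1\{\xi=1\},\qquad w_0^{\rm eq}=0.$$

Of the difference $\nu\hat P_0$ between the two signals, only $\nu P_0$ is earned in the last period. The hedges in the middle periods earn the remaining $\nu(\hat P_0-P_0)$.

For $\zeta=\pm1$, let $\pi^\zeta$ run the given strategy, including its auxiliary outputs, with $\zeta R_0$ in place of $\xi$. If $\zeta$ is a fair sign, then $(R_0,\zeta R_0)$ has the law of $(R_0,\xi)$. The average of the two record laws therefore agrees with the original record law outside $\Omega_0$. Their total variation distance is at most $P_0$. Hence one of $\pi^{+1},\pi^{-1}$ has $\delta\le\delta_0+P_0$.

Both strategies hold zero at time 0. Their expected last-period gain is nonnegative when $\zeta R_0=1$ and zero otherwise. Consequently $|\operatorname{Cov}(R_0,a_1)|\ge\nu(\hat P_0-P_0)/2$. Since $\hat P_0-P_0=\hat P_0(1-\rho^{-n})\ge\mu/\mathrm e$, Eq. (1) gives

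$$\mathcal E_0\ge\frac{\nu^2(\hat P_0-P_0)^2}8\ge\frac{\mu^6}{8\mathrm e^2}\ge\frac{\mu^6}{60}.\tag{11}$$

∎

Taking $\rho=\ell$ shows that the factor $\ell^T$ in Theorem 1 is optimal, up to a polynomial in $T$, over markets with $0\le L_t\le\ell$.

The skewed returns serve only to make the exponent sharp. The same argument applies to any fixed $0<p<\hat p<1$ if $\Omega_0$ requires at least $n(p+\hat p)/2$ negative returns. Hoeffding's inequality then makes $P_0$ and $1-\hat P_0$ exponentially small.

### 5.2 A capped reward

The lower bound exploits hedges against an exponentially unlikely event. We now let the reward ignore such events. Fix $0<\eta\le1$ and a cap $K\ge1/\eta$. In Eq. (3), take $\alpha_t=1$ and $\beta_t=\beta=8TU^2K/\eta^2$. Add a second state, starting from $q_0=0$:

$$\bar q_{t+1}=1+|k_t(R_t)|q_t,\qquad I_t=\mathbf 1\{\bar q_{t+1}\le K\},\qquad q_{t+1}=I_t\bar q_{t+1}.\tag{12}$$

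**Theorem 3.** *In every market of $\mathcal M(\theta,\sigma)$, every strategy with*

$$\delta\le\frac{\eta^3}{20T^2U^4K}$$

*for this reward satisfies $\mathcal E\le14\rho T^3U^2\eta$. If $K\ge\rho^T/\eta$, it also satisfies $D^2\le32T^2U^2\eta$.*

With $K=1/\eta$, polynomial precision guarantees any prescribed deviation tolerance. With $K=\rho^T/\eta$, the distance guarantee matches Theorem 2(b) up to polynomial factors. The proof must allow for an agent that misreports $k_t$ in order to move the resets.

*Proof.* Induction gives $|y_t|\le Uq_t\le UK$. By Eq. (4), the range is at most $20T^2U^4K/\eta^2$, so $\Delta\le\eta$. Apply Lemma 1 with $\chi=I$, the strategy's own resets. Put

$$S_e=\sum_t\mathbb Ee_t^2,\qquad S_f=\sum_t\mathbb Ef_t^2,\qquad C=\sum_t\mathbb E[q_t|f_t|].$$

Since $|e_t|\le2U$, the cross terms in Eq. (7) sum to at most $2U^2C$ in absolute value.

*Resets.* We have $\mathbb E_t\bar q_{t+1}\le1+q_t+q_t\mathbb E_t|f_t|$ and $\bar q_{t+1}\ge q_{t+1}+K(1-I_t)$. Summation gives

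$$\mathbb Eq_t\le T+C,\qquad K\sum_t\mathbb P(I_t=0)\le T+C.\tag{13}$$

Because $q_t\le K$, we also have $q_t|f_t|\le\eta q_t/(2T)+TKf_t^2/(2\eta)$. Summing and using Eq. (13) yields

$$C\le\eta T+TKS_f/\eta.$$

*Density forecasts.* Consider the strategy that reports $k=l$ and takes $g$ to be the reference (5) for the resulting resets. This is well defined because Eq. (12) does not involve $g$. Its expected reward is at least $\frac\beta2\sum_t\mathbb EL_t^2$. Comparison through Eq. (7) gives

$$\Delta\ge\tfrac\beta2S_f-\tfrac12TU^2-2U^2C\ge2TU^2\big(KS_f/\eta^2-\tfrac54\big).$$

Since $\Delta\le1$, it follows that

$$S_f\le2\eta^2/K,\quad C\le3\eta T,\quad\mathbb Eq_t\le4T,\quad\sum_t\mathbb P(I_t=0)\le4T\eta.\tag{14}$$

*Holdings.* Now compare with the strategy that keeps the given process $k$ and replaces $g$ by $h$. Its resets and its reference are unchanged. Hence $\Delta\ge S_e/2-2U^2C$, and

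$$S_e\le2\eta+12TU^2\eta\le13TU^2\eta.$$

Equations (8) and (14), with $A\le U/2$, prove the bound on $\mathcal E$.

*Distance.* Suppose $K\ge\rho^T/\eta$. By Eq. (5), the quantity $c_t=(a_t^{\rm eq}-b_t)/A$ lies in $[0,1]$ and satisfies

$$c_t\le\mathbb E_t[L_t(I_tc_{t+1}+1-I_t)].$$

Let $\psi_t=\min\{1,\rho^{T-t}(q_t+T-t)/K\}$. We claim that

$$\mathbb E_t[L_t(I_t\psi_{t+1}+1-I_t)]\le\psi_t+\mathbb E_t[L_t|f_t|].\tag{15}$$

This is immediate when $\psi_t=1$. Otherwise $\rho^{T-t-1}q_t/K\le1$, and the claim follows from

$$\begin{aligned}
I_t\psi_{t+1}+1-I_t&\le\rho^{T-t-1}(\bar q_{t+1}+T-t-1)/K,\\
\mathbb E_t[L_t\bar q_{t+1}]&\le1+\rho q_t+q_t\mathbb E_t[L_t|f_t|].
\end{aligned}$$

Backward induction with Eq. (15) gives $c_t\le\psi_t+\sum_{j\ge t}\mathbb E_t[L_t\cdots L_j|f_j|]$. By Cauchy–Schwarz and Eqs. (2) and (14),

$$\mathbb Ec_t\le5T\rho^T/K+\sqrt{\rho^TTS_f}\le7T\eta.$$

Finally, Eq. (6) and $0\le a_{t+1}^{\rm eq}-I_tb_{t+1}\le A$ give

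$$\sum_t\mathbb E\|v_t-w_t^{\rm eq}\|_{\Sigma_t}^2\le A^2\sum_t\big(\mathbb Ec_{t+1}+\mathbb P(I_t=0)\big)\le11A^2T^2\eta.$$

Thus $D^2\le2S_e+22A^2T^2\eta\le32T^2U^2\eta$. ∎

## 6 Portfolio constraints

In this section, holdings and deviations are restricted to a given feasible set.

### 6.1 Exact rewards for backward recursions

A function is *DC* if it is a difference of convex functions. Consider a class of markets whose target holdings are $W_t(x_t)$, where

$$Y_T=0,\qquad x_t=\mathbb E_t[\phi_t(R_t)+\Phi_t(R_t)Y_{t+1}],\qquad Y_t=F_t(x_t).\tag{16}$$

Assume that $W_t,\phi_t,\Phi_t$ are Borel and that $\phi_t,\Phi_t$ are bounded. Let $F_t$ have DC coordinates on an open convex set $O$ in Euclidean space, and let $x_t$ lie in a compact set $\mathcal X_t\subset O$. All these maps and sets are common to the class.

**Theorem 4.** *There is an exact additive record reward with actions $\hat x_t\in\mathcal X_t$, holdings $W_t(\hat x_t)$ and a state of the same dimension as $Y_t$, for which*

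$$\Delta\ge\sum_t\mathbb E\|\hat x_t-x_t\|^2.$$

*In particular, for any nonempty polyhedral constraint sets, the mean–variance equilibrium has an exact additive reward with scalar state on all markets with $\|R_t\|\le1$ and $\Sigma_t\succeq\sigma^2I$. No sign condition on $L_t$ is needed.*

*Proof.* Write the coordinates as $F_t^i=F_t^{i+}-F_t^{i-}$ with both parts convex, and set $\gamma_t=\sum_i(F_t^{i+}+F_t^{i-})$. Given a deterministic bound $\Lambda_t\ge\|y_t\|_\infty$, define

$$\Psi_t(x,y)=y^\top F_t(x)+\Lambda_t\gamma_t(x)+\|x\|^2.$$

For $y=y_t$, this is $\|x\|^2$ plus a nonnegative combination of the functions $F_t^{i\pm}$. Form a subgradient $p_t$ at $\hat x_t$ from their least-norm subgradients. These are Borel and bounded on $\mathcal X_t$. Starting from $y_0=0$, set

$$r_t=\Psi_t(\hat x_t,y_t)+p_t^\top(\phi_t(R_t)-\hat x_t),\qquad y_{t+1}=\Phi_t(R_t)^\top p_t.$$

Boundedness supplies the next constant $\Lambda_{t+1}$. Strong convexity gives

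$$\begin{aligned}
\mathbb E_t[r_t+y_{t+1}^\top Y_{t+1}]&=\Psi_t(\hat x_t,y_t)+p_t^\top(x_t-\hat x_t)\\
&\le y_t^\top Y_t+\Lambda_t\gamma_t(x_t)+\|x_t\|^2-\|\hat x_t-x_t\|^2,
\end{aligned}$$

with equality when $\hat x_t=x_t$. The terms $y_t^\top Y_t$ telescope, and $x_t$ does not depend on the strategy. This proves the first claim.

For mean–variance, take $Y_t=a_t^{\rm eq}$ and

$$x_t=(m,M,b,c)=\mathbb E_t(R_t,\ R_tR_t^\top,\ Y_{t+1},\ R_tY_{t+1}).$$

On the open convex set $O=\{M\succ mm^\top\}$, let $W_t(x)$ maximise

$$v^\top(m-c+bm)-\tfrac12v^\top(M-mm^\top)v$$

over the polyhedron, and put $F_t(x)=b+m^\top W_t(x)$. Strong concavity makes $W_t$ continuous. At each $x$, it equals the maximiser over the affine hull of some face, and each such maximiser is smooth on $O$.

We use two known facts about open convex subsets of Euclidean space. Smooth functions are DC [11]. A continuous function that agrees at each point with one of finitely many DC functions is DC [19, Lemma 4.8]. Hence $F_t$ is DC.

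Finally, put $A_T=0$. Define $\mathcal X_t$ by $\|m\|\le1$, $mm^\top+\sigma^2I\preceq M\preceq I$ and $|b|,\|c\|\le A_{t+1}$, and let $A_t=\max_{\mathcal X_t}|F_t|$. Backward induction shows that $x_t\in\mathcal X_t$. ∎

### 6.2 Approximate alignment under position limits

A strategy in a Markov market is *state-feedback* if its whole action depends only on $(t,Z_t)$. This is the policy class of [18], enlarged by auxiliary outputs. The next result does not assume that the equilibrium is optimal, or nearly optimal, for the reward.

**Theorem 5.** *For each $T\ge3$ there is a family of one-asset, arbitrage-free, finite-state Markov markets with a position limit that has the following property. For every record reward, some state-feedback strategy in some member satisfies*

$$\delta\le2^{2-T},\qquad\mathcal E>10^{-6},$$

*where regret is measured among state-feedback strategies. The return bound, conditional variance and position limit are absolute constants.*

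Section 9 gives the proof. It builds an exponentially long chain of increasingly informative states. Every step changes the equilibrium, but a bounded reward cannot pay much for every step.

## 7 Financial interpretation

The exponent in the distance guarantee is $T\log(1+\theta^2)$, which is at most the cumulative squared Sharpe ratio $T\theta^2$. With an annualised conditional Sharpe bound of $0.5$ over ten years, $\rho^T\le\mathrm e^{2.5}<13$ at any rebalancing frequency. The exponential cost matters for long horizons and strong opportunities. Our polynomial factors are large and have not been optimised.

**A worked example.** Take the market of Theorem 2(a) with $T=24$, $\theta=1$ and $\varphi=1$. Then $\nu=1/3$, $\hat P_0>0.392$ and $P_0<10^{-7}$. Every exact record reward has a strategy within $10^{-7}$ of its optimum, relative to its range, whose deviation gain exceeds $0.00106$ in the original utility units. This breaches the illustrative tolerance of $0.001$ in [18], Section 7. An audit that conditions on the agent's state can therefore detect errors that reward accuracy at this level cannot exclude.

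**Scope of the results.** The theorems convert reward regret into decision quality. They do not show that a particular optimiser attains that regret. Deviation gains are averaged over histories, whereas [18] bounds their maximum over states. The sharp exponent for exact rewards is stated in terms of $\ell$, and that for distance in terms of $\theta$.

Theorem 5 uses large Sharpe ratios and up to $2^{T-1}$ binary signals. It excludes guarantees independent of the information structure, such as Theorem 3. We do not settle whether memory restores polynomial precision under constraints. Transaction costs and market impact are outside the model.

## 8 Rewards that observe the state

We use the market and notation from the proof of Theorem 2(a).

*Proof of Theorem 2(b).* Form a second market in which the last return has mean $\mu$ on $\Omega_0\cap\{\xi=-1\}$ instead. The laws of states and returns agree outside $\Omega_0$. A strategy with relative regret at most $P_0$ in the first market therefore has relative regret at most $3P_0$ in the second.

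The two possible values of $R_1$ differ by one. By Eq. (5), the respective equilibrium holdings at time 1 are

$$m_1/\Sigma_1+\nu\hat p^{\,n-1}\mathbf 1\{\xi=\pm1\}.$$

They differ by at least $\mu^2/\mathrm e$ for either signal. The triangle inequality gives $D\ge\sigma\mu^2/(2\mathrm e)\ge\sigma\mu^2/6$ in one of the markets. ∎

*Proof of Theorem 2(c).* For each $f\in\{\pm1\}^N$, replace the observed signal by a uniform label $z\in\{1,\dots,N\}$ and put $\xi=f(z)$. Choose an optimal strategy $\pi_f$, with initial action $o(f)$. Let $F$ be uniform on $\{\pm1\}^N$. Its coordinates are independent, so

$$\sum_zI(F(z);o(F))\le B\log2.$$

Pinsker's and Jensen's inequalities give

$$\mathbb E\big|\mathbb P(F(z)=1\mid o(F),z)-\tfrac12\big|\le\sqrt{B/N}.\tag{17}$$

Construct a random strategy as follows. Draw $o$ with the law of $o(F)$, and an independent fair sign $\zeta$. For each label $z$ and sign $\iota$, draw $F_{z,\iota}$ from the law of $F$ given $o(F)=o$ and $F(z)=\iota$. If that event is null, use any function with value $\iota$ at $z$. Play $o$ at time 0 and then follow $\pi_{F'}$, where $F'=F_{z,\zeta R_0}$.

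Given $(o,z,R_0)$, the sign $\zeta R_0$ is fair. Thus Eq. (17) bounds the total variation distance between $(o,F',z,R_0)$ and $(o(F),F,z,R_0)$. The true market affects returns only on $\Omega_0$. Scale the reward to have range one. In every member of the family, the random strategy then earns at least the average optimal value minus $P_0+\sqrt{B/N}$.

Choose a member whose optimal value is at most the average, and then a best realisation of the random strategy. This gives the regret bound. Every realisation holds zero initially and then uses the equilibrium holdings for the sign $\zeta R_0$. Equation (11) therefore applies. ∎

## 9 A chain of information structures

*Proof of Theorem 5.* Put $n=T-1$.

**Signals.** Let $\xi_{0,1},\dots,\xi_{0,2^n}$ be independent fair signs. To form $\xi_{t+1,j}$, select $\xi_{t,2j-1}$ with probability $1/3$ or $\xi_{t,2j}$ with probability $2/3$, and flip the selected sign with probability $1/4$. All choices are independent. Each level of this binary tree consists of independent fair signs.

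**Returns.** Let $\epsilon_{-1},\dots,\epsilon_n$ be further independent fair signs and $\kappa=1/300$. Let $\omega_t$ be independent symmetric variables on $\{0,\pm\frac12\}$ with variance $\kappa^2$. Set

$$R_t=m_t+\kappa\epsilon_t+\omega_t,\qquad m_t=-48\kappa\epsilon_{t-1}\ \ (t<n),\qquad m_n=48\kappa(2\xi_{n,1}-\epsilon_{n-1}).$$

Returns are bounded by one, can always take either sign, and have conditional variance $2\kappa^2$. The position limit is $|w_t|\le24/\kappa$. Write $x_t=\kappa w_t/24\in[-1,1]$.

**States.** For $1\le i\le2^n$, let $j_t=\lceil i/2^t\rceil$. Market $i$ has state

$$Z_t=(\epsilon_{t-1},\xi_{t,1},\dots,\xi_{t,j_t}).$$

All markets share the same returns, and each state determines the corresponding state in market $i-1$.

If $j_t$ is odd and $t<n$, nothing in the subtree below $\xi_{t,j_t+1}$ has been observed. That sign is then fair and independent of the observed past. Hence $Z_t$ is Markov. For the last observed sign $\xi_t=\xi_{t,j_t}$, the mean $\mathbb E_t\xi_{t+1}$ equals $\xi_t/6$ when $j_t$ is odd and $\xi_t/3+\xi_{t,j_t-1}/6$ when it is even. In either case,

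$$\xi_t\,\mathbb E_t\xi_{t+1}\ge1/6.\tag{18}$$

**Approximate equilibria follow the last sign.** Take a state-feedback strategy in market $i$ with $\mathcal E\le10^{-6}$. Let $x_t^*$ be its one-step best response and put $d_t=x_t-\xi_t$. Strong concavity gives $\mathcal E_t\ge576(x_t-x_t^*)^2$, so

$$\|x_t-x_t^*\|_2\le1/24000.$$

At the last date, $x_n^*=\operatorname{clip}(2\xi_n-\epsilon_{n-1})=\xi_n$, where clipping is to $[-1,1]$. For $t<n$, expected gains after period $t+1$ do not depend on $(\epsilon_t,\omega_t)$. Thus $\operatorname{Cov}_t(R_t,a_{t+1})=\kappa\,\mathbb E_t[\epsilon_tm_{t+1}w_{t+1}]$, and

$$x_t^*=\operatorname{clip}\big(-\epsilon_{t-1}+24(\mathbb E_t\xi_{t+1}+\tau_t)\big).$$

Here $\tau_t=\mathbb E_td_{t+1}$ if $t<n-1$, and $\tau_t=\mathbb E_t[(1-2\epsilon_t\xi_n)d_n]$ if $t=n-1$. In both cases $|\tau_t|\le3\mathbb E_t|d_{t+1}|$. By Eq. (18), $x_t^*=\xi_t$ whenever $\mathbb E_t|d_{t+1}|\le1/36$.

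Bonami's inequality [15, Chapter 9] states that the noise operator on independent fair signs is a contraction from $L^2$ to $L^4$ when its correlation is at most $1/\sqrt3$. Level $t+1$ is a noisy copy, with correlation $1/2$, of the selected signs, which are themselves independent and fair. Average $|d_{t+1}|$ over $\epsilon_t$, apply this inequality, and then condition on $\mathcal F_t$. The result is

$$\big\|\mathbb E_t|d_{t+1}|\big\|_4\le\|d_{t+1}\|_2.$$

Markov's inequality gives $\mathbb P(x_t^*\ne\xi_t)\le36^4\|d_{t+1}\|_2^4$. Hence

$$\|d_t\|_2\le1/24000+2592\,\|d_{t+1}\|_2^2.$$

Backward induction yields $\|d_t\|_2\le1/5184$ for every $t$. In particular,

$$\|x_0-\xi_{0,i}\|_2<1.\tag{19}$$

**Reward values.** Scale the reward to have range one, and let $V_i$ be its optimal state-feedback value in market $i$. Then $V_1\le\dots\le V_{2^n}\le V_1+1$. Some $i\ge2$ therefore satisfies

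$$V_i-V_{i-1}\le\frac1{2^n-1}<2^{2-T}.$$

A strategy sufficiently close to optimal in market $i-1$ has $\delta\le2^{2-T}$ in market $i$. Its initial holding is independent of $\xi_{0,i}$, so $\|x_0-\xi_{0,i}\|_2\ge1$. By Eq. (19), it has $\mathcal E>10^{-6}$. ∎

## 10 Conclusion

The mean–variance equilibrium is the unique optimum of an additive reward that can be specified without a market model. Recovering its holdings from reward accuracy requires relative precision $(1+\theta^2)^{-T}$, up to polynomial factors. Small deviation gains can be guaranteed with polynomial precision, but a record reward can do this only by ranking the exact equilibrium as suboptimal in some markets. For state-feedback agents under position limits, even that relaxation is insufficient.

## References

[1] S. Basak and G. Chabakauri. 2010. Dynamic mean-variance asset allocation. *Review of Financial Studies* 23(8).

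[2] T. Björk, M. Khapko and A. Murgoci. 2016. Time inconsistent stochastic control in continuous time: Theory and examples. arXiv:1612.03650.

[3] C. P. Chambers and N. S. Lambert. 2021. Dynamic belief elicitation. *Econometrica* 89(1), 375–414.

[4] V. Chernozhukov, W. K. Newey, R. Singh and V. Syrgkanis. 2022. Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, July 2026 version.

[5] A. Coache, S. Jaimungal and Á. Cartea. 2022. Conditionally elicitable dynamic risk measures for deep reinforcement learning. arXiv:2206.14666.

[6] C. Czichowsky. 2013. Time-consistent mean-variance portfolio selection in discrete and continuous time. *Finance and Stochastics* 17(2). arXiv:1205.4748.

[7] M. Dai, Y. Dong and Y. Jia. 2023. Learning equilibrium mean-variance strategy. *Mathematical Finance* 33(4).

[8] L. Espeholt et al. 2018. IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*.

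[9] R. Frongillo and I. A. Kash. 2021. Elicitation complexity of statistical properties. *Biometrika* 108(4).

[10] X. Guo, Y. Huang and X. Yu. 2026. Deterministic policy gradient for learning equilibrium in time-inconsistent control problems. arXiv:2606.11798.

[11] P. Hartman. 1959. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics* 9, 707–713.

[12] N. Jiang and L. Li. 2016. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

[13] N. S. Lesmana and C. S. Pun. 2021. A subgame perfect equilibrium reinforcement learning approach to time-inconsistent problems. arXiv:2110.14295.

[14] Q. Liu, L. Li, Z. Tang and D. Zhou. 2018. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*.

[15] R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

[16] K. Osband. 1985. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.

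[17] S. W. Roberts. 1966. A comparison of some control chart procedures. *Technometrics* 8(3).

[18] M. Tavakoli, S. Tavakoli, F. Salmani, A. Amini, M. H. Rohban, G. Aminian and A. Habibnia. 2026. Certifying reward alignment in portfolio reinforcement learning. arXiv:2610.34153.

[19] L. Veselý and L. Zajíček. 1989. Delta-convex mappings between Banach spaces and applications. *Dissertationes Mathematicae* 289.

[20] S. Zhang, B. Liu and S. Whiteson. 2021. Mean-variance policy iteration for risk-averse reinforcement learning. *AAAI*.
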